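# User-Centric Split Federated Learning: Diameter-Time Aggregation on Bounded-Degree Networks by AP Clustering Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** In user-centric split federated learning (UCSFL), each access point (AP) averages the models of its users, and each user receives the average over its APs. This paper asks how fast this unweighted rule can aggregate when only the association is controlled. We assume that coverage is fixed, known and connected, and that users may idle. Suppose that the network has $U$ users and hop diameter $D$, that each AP covers at most $K$ users, and that each user is covered by at most $\Delta$ APs. For every $C\ge2$, we construct a deterministic schedule with at most $C$ APs per user that brings every aggregation weight within relative error $\epsilon$ of $1/U$ in $\mathrm{poly}(K,\ln\Delta)\lceil\Delta/C\rceil(D+\ln(1/\epsilon))$ rounds. For bounded $K$ and $\Delta$, two APs per user therefore give $O(D+\ln(1/\epsilon))$ rounds. This order is optimal when $\epsilon\ge e^{-D}$ or $U$ has a prime factor larger than $K$ and $\Delta$. In contrast, if each user keeps a constant AP-cluster size whenever it is active, then $\Omega(D^2/\ln U)$ rounds are necessary, however large the clusters are. We derive corresponding training guarantees for smooth losses with bounded noise and heterogeneity. The constants in the construction are large.

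## I. Introduction

Future mobile networks are expected to train models on data that remain at the user equipment (UE). Split federated learning reduces the work of a UE by moving most layers to a server [2]. Cell-free multiple-input multiple-output networks let several access points (APs) serve one UE, and have been used to shorten federated training [3].

Wang et al. [1] combined these ideas in user-centric split federated learning (UCSFL). Models are averaged first within each AP and then over the AP cluster of each UE, so the association also determines the aggregation weights. Their aim was to choose the association that best trades latency against accuracy. They used the cluster size as a proxy for accuracy and optimized it by reinforcement learning. However, the bound behind this proxy does not tend to zero with the number of rounds, so it does not determine the time needed to reach a given accuracy. Overlapping coverage has also been exploited in [4], [5].

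The speed of local averaging is a central topic in the consensus literature. In [6], smooth memoryless time-invariant rules were shown to need quadratic time on a line. Faster schemes change the update rule. The protocol of [7] uses momentum. The work in [8] reaches diameter time with auxiliary states, and the tree schemes discussed in [9] do so with freely designed weights. With designed weights and positive diagonals, [10] obtained exact averaging in $U(U-1)/2$ steps on $U$ nodes. In addition, [11] showed that local linear dynamics that preserve the target distribution cannot beat a conductance bound.

Another line of work keeps the rule and lets the graph change. Fluctuating degrees can make random walks and equal-weight consensus exponentially slow [12], [13]. Fluctuating conductances can also give a walk a nonzero drift [14], [15], which is the effect we build on. Drift alone does not produce an average, however, since it generally leaves the nodes with very unequal weights.

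To our knowledge, it was not known whether switching links under an unweighted rule can produce the uniform average in diameter time on general bounded-degree networks. In this paper, we show that it can. Throughout, coverage is fixed, known and connected, and UEs may idle. The contributions are as follows.

- For every such network and every cap $C\ge2$ on the cluster size, we construct a schedule that averages to relative error $\epsilon$ in $\mathrm{poly}(K,\ln\Delta)\lceil\Delta/C\rceil(D+\ln(1/\epsilon))$ rounds (Theorem 3). Here $D$ is the diameter, and $K$ and $\Delta$ bound the coverage degrees of APs and UEs. The rule of [1] is unchanged.
- We show that constant cluster sizes force $\Omega(D^2/\ln U)$ rounds, even with arbitrary handovers (Theorem 2). On bounded-degree networks, letting the size vary in $\{0,1,2\}$ thus achieves the optimal order in $D$, which no constant sizes can achieve when $D\gg\ln U$.
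- For smooth losses with bounded noise and heterogeneity, we bound the training error of every UE and the resulting latency (Theorem 1 and Corollary 1).

Section II gives the model and the convergence analysis. Section III formulates the scheduling problem and states the lower bound for constant sizes. Section IV presents the schedule, Section V discusses examples and limitations, and Section VI concludes. Proofs are in the Appendix.

## II. System Model

### A. Coverage and Association

There are $U\ge2$ UEs, and AP $m$ covers a set $\mathcal N_m$ of them. Two UEs are adjacent if some AP covers both. Let $d(\cdot,\cdot)$ be the distance in this UE graph and $D$ its diameter.

An *association* assigns to each AP a set $\psi_m\subseteq\mathcal N_m$ of UEs that it serves. The AP-cluster size of UE $u$ is $C_u=|\{m:u\in\psi_m\}|$. A UE with $C_u=0$ is *idle*.

**Assumption 1.** The sets $\mathcal N_m$ are fixed and known, and the UE graph is connected. Each AP covers at most $K$ UEs, and each UE is covered by at most $\Delta$ APs. Any association may be used in any round.

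Since $K$ and $\Delta$ are upper bounds, we take $K\ge4$ and $\Delta\ge2$. Counting UEs by their distance from a fixed UE gives $U\le(K\Delta)^D$.

### B. UCSFL Model

The two-level aggregation of [1] is the stochastic matrix $P$ given by

$$
(Px)_u=\frac1{C_u}\sum_{m:\,u\in\psi_m}\frac1{|\psi_m|}\sum_{v\in\psi_m}x_v, \tag{1}
$$

with $(Px)_u=x_u$ for idle $u$. In one *round*, the model of each active UE takes a stochastic gradient step on its local loss $F_u$, and then (1) is applied. The learning rate may be zero. As in [1], the network is assumed to obtain gradients of the complete model, so the splitting point affects only the cost of a round. The training objective is $F=U^{-1}\sum_uF_u$.

A *schedule* is a sequence of associations with matrices $P_1,\dots,P_T$. It is *$\epsilon$-averaging* if $Q=P_T\cdots P_1$ satisfies

$$
|UQ_{uv}-1|\le\epsilon\qquad\text{for all }u,v. \tag{2}
$$

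### C. Convergence Analysis

We first show that (2) is the property needed for training.

**Assumption 2.** Every $\nabla F_u$ is $\beta$-Lipschitz. All models start at $w_0$, and $G_0=F(w_0)-F^*$ is finite, where $F^*=\inf F$.

**Assumption 3.** Given the past, the sample gradients in a round are independent and unbiased, with variance at most $\sigma^2$.

**Assumption 4.** For all $w$, $U^{-1}\sum_u\|\nabla F_u(w)-\nabla F(w)\|^2\le\zeta^2$.

An *epoch* begins with one round in which every UE has exactly one AP, the batch size is $N$, and the learning rate is $1/\beta$. It continues with an $\epsilon$-averaging schedule at learning rate zero. Alternating large batches with repeated averaging is standard; see [16].

**Theorem 1.** *Let Assumptions 1–4 hold, let $\epsilon\le1/5$, and put $\omega=\sigma^2/(UN)+24\epsilon^2(\zeta^2+\sigma^2)$. The model $w_{r,u}$ of any UE $u$ after $r$ epochs satisfies*

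$$
\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla F(w_{r,u})\|^2\le\frac{4\beta G_0}{R}+3\omega . \tag{3}
$$

*If $F$ is also $\mu$-strongly convex, then*

$$
\mathbb E F(w_{R,u})-F^*\le2(1-\mu/\beta)^RG_0+2\omega/\mu .
$$

*Proof:* See Appendix A.

## III. Latency and Accuracy: Problem Formulation

### A. Training Latency

We summarize the physical layer and the splitting point by two constants. A round with batch size $N\ge0$ takes time at most $t^{\rm com}+Nt^{\rm cmp}$. Here $t^{\rm com}$ covers model delivery, and $t^{\rm cmp}$ covers the computation and activation upload for one sample. If the averaging schedule has length $T$, then $R$ epochs take time at most

$$
R\left[(T+1)t^{\rm com}+Nt^{\rm cmp}\right]. \tag{4}
$$

### B. Problem Formulation

The association enters (3) and (4) only through $\epsilon$ and $T$. We therefore study

$$
T_C(\epsilon)=\min\{T:\text{some schedule of length $T$ with all }C_u\le C\text{ satisfies (2)}\}.
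$$

Call a schedule *steady* if there are integers $1\le c_u\le\Delta$ such that $C_u\in\{0,c_u\}$ in every round. This is the analogue of the constant-degree condition of [13]. It includes all static associations, all schedules with $C=1$, and all handover policies that give each UE a fixed number of APs.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) Let $X$ and $Y$ be sets of $n$ UEs each. Every steady $\frac12$-averaging schedule has length*

$$
T\ge\frac{d(X,Y)^2}{2\ln(2U/n)}.
$$

*In particular, $T\ge D^2/(2\ln(2U))$.*

*(b) There are a UE $u$ and noiseless losses $F_v(w)=\frac12(w-a_v)^2$, with $a_v\in\{0,1\}$, for which the following holds. Start from $w_0=0$ and use any steady schedule, with any learning rates in $[0,1]$, possibly depending on the UE and the round. Then the model of $u$ has $F-F^*\ge1/32$ after every round $T\le D^2/(4\ln(16U^3\Delta))$.*

*Proof:* See Appendix B.

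Theorem 2 is a bound of Carne–Varopoulos type [17]. Its proof uses the standard method of exponential weights, which was applied to time-inhomogeneous walks in [18].

## IV. AP-Cluster Scheduling: Proposed Algorithm

### A. Main Result

**Theorem 3.** *There is an absolute constant $c$ such that, under Assumption 1, for every integer $C\ge2$ and every $\epsilon\in(0,1/2]$,*

$$
D\le T_C(\epsilon)\le(K\ln\Delta)^c\left\lceil\frac\Delta C\right\rceil\left(D+\ln\frac1\epsilon\right). \tag{5}
$$

*If $U$ has a prime factor larger than $\max\{K,\Delta\}$, then also $T_C(\epsilon)\ge\ln(1/\epsilon)/\ln(K!\,\Delta!)$.*

*Proof:* See Appendix D.

The schedule is deterministic and depends only on the coverage sets, $C$ and $\epsilon$.

**Corollary 1.** *Fix $K$ and $\Delta$, let Assumptions 1–4 hold, and let $0<\lambda\le\beta G_0$. With at most two APs per UE, UCSFL makes the left side of (3) at most $\lambda$ for every UE within time*

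$$
O\!\left(\frac{\beta G_0}{\lambda}\left[\Big(D+\ln\Big(2+\frac{\zeta^2+\sigma^2}{\lambda}\Big)\Big)t^{\rm com}+\Big(1+\frac{\sigma^2}{U\lambda}\Big)t^{\rm cmp}\right]\right). \tag{6}
$$

*Proof:* In (3)–(5), take $R=\lceil8\beta G_0/\lambda\rceil$, $N=1+\lceil12\sigma^2/(U\lambda)\rceil$ and $\epsilon^{-2}=25+288(\zeta^2+\sigma^2)/\lambda$. ∎

### B. Reformulation as Mass Transport

We construct the schedule by letting the matrices act on row vectors $\nu\ge0$, called *masses*. Under $\nu\mapsto\nu P$, every active UE divides its mass equally among its APs. Every AP then divides what it received equally among its UEs.

A *word* is a sequence of associations applied to masses, and its matrix is the product from left to right. Reversing a word gives a schedule with the same matrix $Q$. It therefore suffices to find a word that maps every mass vector of total $U$ to a vector with all entries in $[1-\epsilon,1+\epsilon]$.

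We measure matrix errors by the maximum absolute row sum. Under products of stochastic matrices, these errors at most add.

### C. Local Control

Let $S$ be a set of UEs that is connected in the UE graph. A word is *local* to $S$ if all other UEs are idle and each round uses at most two APs. We call $S$ *flat* if one AP covers all of it. The *share* of $p\in S$ is the fraction of the mass of $S$ that lies at $p$. To *level* $S$ is to make all shares equal.

**Lemma 1.** *Let $S$ be connected, $|S|=j$ and $0<\delta\le1/2$. Each of the following operations is approximated within $\delta$ by a local word of length $O(j^3\ln(j/\delta))$.*

*(a) Leveling $S$. If $S$ is flat, one round does this exactly.*

*(b) If $S$ is not flat, an operation that gives any prescribed $p\in S$ any prescribed share in $[0.9/j,\,1.2/j]$, whatever the initial masses.*

Thus binary decisions can set a share to any value in a small interval, with exponentially small error. The next lemma amplifies this interval.

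**Lemma 2.** *Let $S$ be connected, $|S|=s\ge2K+2$, $p\in S$ and $0<\delta\le1/2$. Put*

$$
\alpha_0=\exp\!\left(-\tfrac12\big(s/(2K)\big)^{1/10}\right).
$$

*For every $\alpha\in[\alpha_0,\,1.2/s]$, a local word of length $O(s^5\ln(s/\delta))$ gives $p$ a share within $\delta$ of $\alpha$, whatever the initial masses.*

*Proof of Lemmas 1 and 2:* See Appendix C.

A group of $\mathrm{poly}(K,\ln\Delta)$ UEs can therefore nearly empty one of its members, or load it with a precise amount. This permits measured one-way transfers between groups.

### D. Global Schedule

Set

$$
s=2K\lceil c_0\ln(K\Delta)\rceil^{10},\quad\Lambda=s^2K\Delta,\quad\phi=\Lambda^{-3},\quad\delta_0=\Lambda^{-6},\quad\delta_1=\epsilon\Lambda^{-6}.
$$

Then $\alpha_0\le(K\Delta)^{-c_0/2}$. We fix the absolute constant $c_0$ so large that $\alpha_0\le\delta_0/2$ and $s\ge100$. If $U<s$, Lemma 1(a) with $\delta=\epsilon/U$ already gives the upper bound in (5), so assume $U\ge s$.

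*Blocks.* Take a breadth-first tree of the bipartite UE–AP coverage graph, rooted at a UE. Every other UE $u$ is joined to a parent UE through an AP $a(u)$, and this AP determines the parent. The result is a tree on the UEs with depth at most $D$ and at most $\Delta(K-1)$ children per UE.

Partition this tree from the top. If the current subtree has at least $s$ UEs, remove a subtree of exactly $s$ UEs containing its root, call it a *tank*, and recurse on the remaining subtrees. Otherwise call the current subtree a *twig*. Tanks and twigs are called *blocks*.

The blocks form a tree of depth at most $D$ and degree at most $\Lambda$. Its root is a tank, and twigs are leaves. For a tank $A$, let $\tau_A$ count the UEs in $A$ and in its adjacent twigs. Then $s\le\tau_A\le\Lambda$.

*Exchanges.* A *star* consists of a UE $p$ in a tank $A$ and $k\le\min\{C,\Delta\}$ child blocks $B_1,\dots,B_k$ whose top UEs $u_i$ have parent $p$ and distinct APs $a(u_i)$. We call $p$ and the $u_i$ *ports*. Any set of child blocks of a tank splits into at most $sK\lceil\Delta/C\rceil$ stars.

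In an *exchange*, each block of the star first runs a local word that sets the mass at its port. Then, for one round, AP $a(u_i)$ serves $\{p,u_i\}$ for every $i$. If the port masses are $x$ at $p$ and $y_i$ at $u_i$, the net mass moved from $A$ to $B_i$ is

$$
\frac{x}{2k}-\frac{y_i}{2}. \tag{7}
$$

An exchange is *coarse* if the requested shares are met within $\delta_0$, and *fine* if they are met within $\delta_1$. By Lemmas 1 and 2, the following requests are allowed.

- A tank may request any share in $[\delta_0,1.2/s]$. In a coarse exchange it may request any share in $[0,1.2/s]$, because $\alpha_0\le\delta_0/2$.
- A non-flat twig of size $j$ may request any share in $[0.9/j,1.2/j]$.
- A flat twig of size $j$ obtains the share $1/j$ exactly.

A *pass* performs one exchange across each edge in a chosen set of block-tree edges. It first treats the stars whose parent tank has even depth, and then those whose parent tank has odd depth.

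**Algorithm 1: Construction of the schedule**

1. *Forgetting.* Drive mass toward the root until the result is nearly independent of the initial masses.
2. *Routing.* Use coarse passes to give each tank $A$ a mass close to $\tau_A$.
3. *Trimming.* Correct the remaining errors between tanks with one fine pass.
4. *Filling.* Give each twig a mass close to its size.
5. *Leveling.* Level every block, and output the whole word in reverse order.

Steps 1 and 2 carry mass over long distances but use only coarse exchanges. Steps 3–5 need high precision but act on all parts of the network in parallel. This is why $D$ and $\ln(1/\epsilon)$ add in (5).

## V. Examples and Discussion

### A. Examples

*Drift on a ring.* Place $3n$ UEs on a ring, with one AP for each consecutive pair. Switch off every third AP, and advance this pattern by one position per round. Each UE then cycles through the cluster sizes $1,2,1$.

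View a unit of mass as a random walker. Its position in its current triple (rear, middle, front) has stationary law $(1/2,1/5,3/10)$. Its mean displacements from these positions are $1/2$, $0$ and $-1/2$. It therefore travels at $1/10$ hop per round, although every link is bidirectional.

*Lines and grids.* With one AP per edge of a line or a square grid, Theorem 2(a) gives $\Omega(D^2)$ rounds for steady schedules. Theorem 3 gives $\Theta(D)$ at fixed $\epsilon$, with $C=2$. Attaching every UE to all of its APs maximizes every cluster size, yet it is steady and so is subject to Theorem 2(b). Cluster size alone therefore does not predict the number of rounds needed for a given accuracy.

*Arbitrary graphs.* With one AP per edge of a graph, each serving both endpoints or neither, (1) is the lazy simple random walk on the active subgraph. Our construction uses only such associations, since leveling a single UE requires no round. Taking $C=\Delta$ shows that every connected graph of maximum degree $\Delta$ has a deterministic sequence of subgraphs on which the lazy walk satisfies (2) within $(4\ln\Delta)^c(D+\ln(1/\epsilon))$ steps. No expansion is required. This is consistent with [11], because the intermediate steps do not preserve the uniform distribution.

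### B. Discussion

The factor $\Delta/C$ in (5) cannot be dropped. Let one UE be covered by $\Delta$ APs, each of which covers one further UE. Then $D=2$, but the central UE must use each AP at least once, so $T_C\ge\Delta/C$.

Some power of $K$ is also necessary. Let two APs cover $K$ UEs each and share exactly one. Give the value $0$ to the $K-1$ UEs covered only by the first AP, and $1$ to the others. The sum over these $K-1$ UEs grows by at most one per round, so $T_C(1/2)\ge(K-1)/4$.

For zero-respecting decentralized algorithms with one sample per node and round, Lu and De Sa [16] proved a worst-case lower bound of order $\beta G_0D/\lambda+\beta G_0\sigma^2/(U\lambda^2)$ rounds. When $D$ dominates the logarithm, (6) has the same order for fixed $t^{\rm com}$ and $t^{\rm cmp}$. Their problem class does not impose Assumption 4, so this is a benchmark rather than a matching lower bound for our class.

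Our results concern the rule (1). A central unit that is allowed to average all models needs no such schedule. The exponent $c$ is large, and we make no claim about performance at practical network sizes. For unbounded degrees, we do not claim that the product form of (5) is optimal.

## VI. Conclusion

We studied how quickly UCSFL can aggregate under fixed, known coverage when UEs may idle. Constant cluster sizes force $\Omega(D^2/\ln U)$ rounds. On every connected bounded-degree network, varying the sizes in $\{0,1,2\}$ achieves $O(D+\ln(1/\epsilon))$ rounds with the aggregation rule unchanged. It remains open whether the polylogarithmic factor in $\Delta$ can be removed, and whether comparable schedules exist under mobility.

## Appendix

### A. Proof of Theorem 1

The first round of an epoch has a doubly stochastic matrix. Hence the matrix $Q$ of the whole epoch still satisfies (2).

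Let $Y_v$ be the result of the gradient step from $w_{r,v}$, and let $\xi_v$ be its gradient noise. Define $\bar w_0=w_0$, $\bar w_{r+1}=U^{-1}\sum_vY_v$ and $\rho_r=\max_u\|w_{r,u}-\bar w_r\|$. With $y=\bar w_r-\nabla F(\bar w_r)/\beta$, smoothness gives

$$
Y_v-y=b_v-\frac{\nabla F_v(\bar w_r)-\nabla F(\bar w_r)}\beta-\frac{\xi_v}\beta,\qquad\|b_v\|\le2\rho_r, \tag{8}
$$

where $b_v$ is determined before the samples are drawn. Since $Q$ is stochastic,

$$
w_{r+1,u}-\bar w_{r+1}=\sum_v(Q_{uv}-1/U)(Y_v-y).
$$

By (2), (8) and Jensen's inequality,

$$
\mathbb E\rho_{r+1}^2\le3\epsilon^2\left(4\,\mathbb E\rho_r^2+\frac{\zeta^2+\sigma^2}{\beta^2}\right).
$$

As $\rho_0=0$ and $12\epsilon^2\le1/2$, induction gives $\beta^2\mathbb E\rho_r^2\le6\epsilon^2(\zeta^2+\sigma^2)\le\omega/4$.

Averaging (8) over $v$ gives $\bar w_{r+1}=\bar w_r-(\nabla F(\bar w_r)+e_r)/\beta$, where

$$
\mathbb E\|e_r\|^2\le\frac{\sigma^2}{UN}+4\beta^2\mathbb E\rho_r^2\le\omega.
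$$

By smoothness,

$$
F(\bar w_{r+1})\le F(\bar w_r)-\frac{\|\nabla F(\bar w_r)\|^2}{2\beta}+\frac{\|e_r\|^2}{2\beta}. \tag{9}
$$

Sum (9) over $r$ and use $\|\nabla F(w_{r,u})\|^2\le2\|\nabla F(\bar w_r)\|^2+2\beta^2\rho_r^2$. This proves (3).

Under strong convexity, $\|\nabla F\|^2\ge2\mu(F-F^*)$, so (9) gives

$$
\mathbb EF(\bar w_R)-F^*\le(1-\mu/\beta)^RG_0+\omega/(2\mu).
$$

Smoothness gives $F(w_{R,u})-F^*\le2(F(\bar w_R)-F^*)+\beta\rho_R^2$, and the second claim follows. ∎

### B. Proof of Theorem 2

Fix a nonempty set $Y$ and $\theta\ge0$. Put $\chi_u=e^{2\theta d(u,Y)}$ and $\mathcal E(x)=\sum_uc_u\chi_ux_u^2$.

On each nonempty $\psi_m$, the function $d(\cdot,Y)$ takes at most two consecutive values. If the larger value occurs on a fraction $q$ of $\psi_m$, then

$$
\frac1{|\psi_m|^2}\sum_{u\in\psi_m}\chi_u\sum_{v\in\psi_m}\chi_v^{-1}=1+4q(1-q)\sinh^2\theta\le\cosh^2\theta\le e^{\theta^2}.
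$$

Let $\bar x_m$ be the mean of $x$ on $\psi_m$. The Cauchy–Schwarz inequality now gives

$$
\bar x_m^2\sum_{u\in\psi_m}\chi_u\le e^{\theta^2}\sum_{v\in\psi_m}\chi_vx_v^2.
$$

For an active UE $u$, Jensen's inequality gives $c_u(Px)_u^2\le\sum_{m:u\in\psi_m}\bar x_m^2$. Each active UE $v$ lies in exactly $c_v$ sets $\psi_m$, and idle UEs are unchanged. Therefore

$$
\mathcal E(Px)\le e^{\theta^2}\mathcal E(x). \tag{10}
$$

(a) Name the sets so that $\sum_Xc_u\ge\sum_Yc_u$, and write $d=d(X,Y)$. Every entry of $Q\mathbf 1_Y$ is at least $n/(2U)$. Iterating (10) gives

$$
e^{2\theta d}\Big(\frac n{2U}\Big)^2\sum_Xc_u\le e^{\theta^2T}\sum_Yc_u.
$$

Taking $\theta=d/T$ proves the claim.

(b) Take two UEs at distance $D$. Every UE is at distance at least $D/2$ from one of them. So one of the two, say $u$, has $d(u,Y)\ge D/2$ for some set $Y$ with $|Y|\ge U/2$. Let $a=\mathbf 1_Y$. The minimizer of $F$ is $|Y|/U\ge1/2$.

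All models stay in $[0,1]$, and a gradient step does not increase any model outside $Y$. A gradient step therefore increases $\mathcal E$ by at most $U\Delta$. By (10), $\mathcal E\le TU\Delta e^{\theta^2T}$ after $T$ rounds. With $\theta=D/(2T)$, the model of $u$ satisfies

$$
w_u^2\le TU\Delta\,e^{-D^2/(4T)}.
$$

In the stated range we have $T\le U^2$, so $w_u\le1/4$. Hence $F(w_u)-F^*\ge1/32$. ∎

### C. Proofs of Lemmas 1 and 2

*Proof of Lemma 1(a).* If $S$ is flat, let one AP serve exactly $S$. Otherwise fix a spanning tree of $S$. Averaging across a tree edge $uv$ uses one AP and lowers $\|x\|_2^2$ by $(x_u-x_v)^2/2$. If $x$ has zero sum, then

$$
\|x\|_2^2\le j(\max x-\min x)^2\le j^2\sum_{uv}(x_u-x_v)^2 .
$$

Let $Q$ be the matrix of the word built so far, and sum this inequality over the rows of $Q-\mathbf 1\mathbf 1^{\mathsf T}/j$. It follows that some edge multiplies the squared Frobenius norm of this difference by at most $1-1/(2j^3)$. Choosing such an edge $O(j^3\ln(j/\delta))$ times proves (a).

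*Proof of Lemma 1(b).* We first find three UEs $v_1,v_2,v_3\in S$, one of which is $p$, such that two distinct APs cover $\{v_1,v_2\}$ and $\{v_2,v_3\}$. Let AP $m$ cover $p$ and another UE $p'\in S$. Since $S$ is connected and not flat, another AP covers some $y\in S\cap\mathcal N_m$ and some $z\in S\setminus\mathcal N_m$. Take $(p,y,z)$ if $y\ne p$, and $(p',p,z)$ otherwise.

Let $P_{12}$ and $P_{23}$ be the rounds in which only the indicated pair is served. Let $P_*$ be the round in which both pairs are served. Then $P_*$ maps any probability vector $(x_1,x_2,x_3)$ to

$$
\nu_\gamma=\Big(\frac14+\frac\gamma2,\ \frac12,\ \frac14-\frac\gamma2\Big),\qquad\gamma=\frac{x_1-x_3}2 .
$$

On the vectors $\nu_\gamma$, the words $P_*$, $P_{12}P_*$ and $P_{23}P_*$ act by

$$
\gamma\mapsto\frac\gamma2,\qquad\gamma\mapsto\frac{3\gamma}8+\frac1{16},\qquad\gamma\mapsto\frac{3\gamma}8-\frac1{16}.
$$

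The images of $I=[-\frac1{10},\frac1{10}]$ under these maps are $[-\frac1{20},\frac1{20}]$, $[\frac1{40},\frac1{10}]$ and $[-\frac1{10},-\frac1{40}]$. They cover $I$.

We now use the usual coding argument for iterated function systems [19]. Any $\gamma\in I$ is the image of a point of $I$ under a composition of $n$ of the maps, and this composition contracts distances by a factor of at most $2^{-n}$. So $P_*$, followed by the corresponding words, takes every probability vector to within $2^{-n}$ of $\nu_\gamma$ in $\ell_1$. In this way $v_3$ can be given the share $1/3+g$ of the triple, for any $g\in[-\frac2{15},-\frac1{30}]$.

Next apply $i\ge1$ alternating rounds $P_{12},P_{23},P_{12},\dots$. Then $v_2$ and one end of the triple both have the share $1/3+(-1/2)^ig$. Odd values of $i$ cover $(1/3,0.4]$, and even values cover $[0.3,1/3)$. By symmetry either end can be chosen, and the value $1/3$ is obtained from (a). After $i$ alternating rounds the vector is within $O(2^{-i})$ of uniform, so $i$ may be truncated at $O(\ln(1/\delta))$.

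Thus $p$ can be given any share of the triple in $[0.3,0.4]$, within $\delta/2$, in $O(\ln(1/\delta))$ rounds. Leveling $S$ beforehand gives the triple the fraction $3/j$ of the mass, which proves (b). ∎

*Proof of Lemma 2.* We compose the exact operations of Lemma 1 and approximate them at the end. Every connected set with more than $K$ UEs is non-flat. Also, a connected set can be shrunk one UE at a time, staying connected and keeping a prescribed UE, by deleting leaves of a spanning tree.

*Raising a share.* Let a connected set have $j>K$ UEs, and shrink it to $K$ UEs while keeping a UE $v$. When $i$ UEs remain, give the next UE to be deleted the share $0.9/i$ of the current set, and then leave it idle. Finally, level the last $K$ UEs. The share of the original mass that ends at $v$ is

$$
r_j=\frac1K\prod_{i=K+1}^j\Big(1-\frac{0.9}i\Big)=\frac1j\prod_{i=K+1}^j\Big(1+\frac{0.1}{i-1}\Big)\ge\frac1j\Big(\frac jK\Big)^{1/10}, \tag{11}
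$$

where we used $1+x/10\ge(1+x)^{1/10}$. In particular, $1/j\le r_j\le1/K\le1/4$.

*Lowering a share.* Now shrink $S$ to $n>K$ UEs while keeping $p$. When $j$ UEs remain, use the raising procedure to give the next UE to be deleted the share $r_j$ of the current set. The last $n$ UEs then hold the fraction $nq_n$ of the mass, where

$$
q_n=\frac1n\prod_{j=n+1}^s(1-r_j).
$$

One more use of Lemma 1(b) gives $p$ any share of $S$ in $[0.9q_n,1.2q_n]$.

We have $q_s=1/s$ and $q_{n-1}/q_n=\frac n{n-1}(1-r_n)\in[3/4,1]$. Hence consecutive intervals meet, and together they cover $[0.9q_{K+1},1.2/s]$. By (11),

$$
q_{K+1}\le\exp\Big(-\sum_{s/2<j\le s}r_j\Big)\le\alpha_0 .
$$

The procedure uses at most $2s^2$ operations from Lemma 1. Approximating each within $\delta/(2s^2)$ completes the proof. ∎

### D. Proof of Theorem 3

**Lower bounds.** If $T<d(u,v)$, then $Q_{uv}=0$. Hence $T_C(\epsilon)\ge D$.

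Every entry of $Q$ is an integer multiple of $(K!\,\Delta!)^{-T}$. Under the prime-factor hypothesis, $UQ_{uv}-1$ is a nonzero multiple of this number. So (2) forces $\epsilon\ge(K!\,\Delta!)^{-T}$.

**Cost of a pass.** Below, $\Pi$ denotes a quantity bounded by an absolute power of $K\ln\Delta$, and it may change from line to line. In particular, $s\le\Pi$, $\ln\Lambda\le\Pi$ and $\ln U\le\Pi D$.

Local words on disjoint blocks can conflict only by needing the same AP. In one step, a block needs at most two APs, and each AP meets at most $K$ blocks. By greedy coloring, one step of all these words can be carried out in $2K$ rounds. The final rounds of exchanges on disjoint blocks can be simultaneous, because $a(u)$ determines the parent of $u$.

Parallel coarse exchanges therefore cost $\Pi$ rounds, and parallel fine exchanges cost $\Pi\ln(1/\epsilon)$ rounds. Tanks of equal depth parity, each taken with its children, form disjoint families. Thus a coarse pass costs $\Pi\lceil\Delta/C\rceil$ rounds, and a fine pass costs $\Pi\lceil\Delta/C\rceil\ln(1/\epsilon)$ rounds. No cluster size exceeds $C$.

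**Step 1: Forgetting.** A *cycle* levels every block within $\delta_0$ and then makes a coarse pass over all edges. In each exchange, the parent requests the share $0$ and each child $B$ requests $1/|B|$.

View a unit of mass as a random walker. In one exchange, it crosses from the parent to a child with probability at most $\delta_0$. From a child in the star, it crosses to the parent with probability at least $(1/s-\delta_0)/2\ge1/(3s)$.

In each half of the pass, the walker stays within one family and meets at most $\Lambda$ exchanges. So its depth increases by at most two, and the probability that it makes any downward crossing is at most $2\Lambda^{-5}$. Unless it crosses downward, a walker in a non-root block is still there when the edge to the parent is exchanged. Such a walker therefore moves up and never down with probability at least $1/(3s)-2\Lambda^{-5}\ge1/(4s)$.

Let $V(u)$ be $2$ raised to the depth of the block of $u$. In one pass, the expected value of $V$ is multiplied by at most $1-1/(8s)+6\Lambda^{-5}$ outside the root block. Inside the root block it is multiplied by at most $1+6\Lambda^{-5}$.

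Following [20], couple two walkers so that they move together once they meet, and consider

$$
\mathcal V(u,v)=(V(u)+V(v))\,\mathbf 1\{u\ne v\}.
$$

For $u\ne v$ there are two cases.

- If some walker is outside the root block, the walkers outside it carry at least $2/3$ of $V(u)+V(v)$. One cycle multiplies $\mathbb E\mathcal V$ by at most $1-1/(12s)+6\Lambda^{-5}$.
- If both are in the root block, leveling makes them meet with probability at least $1/2$. The factor is then at most $(1+6\Lambda^{-5})/2$.

Both factors are at most $1-1/(16s)$. After $n$ cycles, any two rows of the matrix are therefore within $2^{D+1}(1-1/(16s))^n$ in $\ell_1$. This is at most $\epsilon/(2U)$ for some $n=O(s(D+\ln(U/\epsilon)))$.

Let $\nu^*$ be $U$ times one of these rows. Every mass vector of total $U$ is now within $\epsilon/2$ of $\nu^*$ in $\ell_1$, and later rounds do not increase this distance. It remains to find a word that takes the single known vector $\nu^*$ to within $\epsilon/2$ of the all-ones vector in every entry. All requests below are computed from the trajectory of $\nu^*$, so we may specify port masses instead of shares. We write $\nu(B)$ for the current mass of a block $B$.

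**Step 2: Routing.** Give each tank $A$ the target $\tau_A$ and each twig $B$ the target $\tau_B=0$. The targets sum to $U$.

Removing an edge $e$ splits the block tree into two sides, one of which exceeds its total target by some $f_e\ge0$. Orient $e$ away from that side. Edges at twigs are always oriented out of the twig. We keep these orientations throughout Step 2. Moving mass along $e$ lowers $f_e$ by the same amount and changes no other $f_{e'}$. For every block,

$$
\nu(B)=\tau_B+\sum_{e\text{ out of }B}f_e-\sum_{e\text{ into }B}f_e. \tag{12}
$$

Since the blocks form a tree, they have integer heights in $[0,2D]$ that increase by one along every oriented edge. Define

$$
E_h(t)=\max\Big\{\phi,\ U(4\Lambda)^h\Big(1-\frac1{16s}\Big)^t\Big\}.
$$

We maintain the following invariant after $t$ passes:

$$
0\le f_e\le E_h(t)\quad\text{whenever the tail of $e$ has height $h$.} \tag{13}
$$

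It holds for $t=0$, since $f_e\le U$.

The next coarse pass uses the edges with $f_e>E_h(t)/2$. All other edges already satisfy (13) for $t+1$. We put edges leaving a parent and edges entering it into separate stars, which at most doubles the cost. All edges of a star then have the same tail height $h$. Write $E=E_h(t)$.

We show that each exchange lowers its values $f_e$ and keeps them nonnegative. By induction over the exchanges, (13) may then be used throughout the pass.

By (12) and $E\ge\Lambda^{-3}$, each block of the star has mass at most $\Lambda+4\Lambda^2E\le2\Lambda^4E$. By (7), each flow therefore differs from its nominal value by at most

$$
2\Lambda^4E\,\delta_0\le\frac E{16s}. \tag{14}
$$

The requests are as follows.

- Every head is a tank, and requests the port mass $0$.
- A tank $A$ that is the tail of $k'$ edges of the star requests the port mass $k'E/(4s)$. This is allowed because $\Lambda E_{h-1}(t)\le1+E/4$, so that (12) gives
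$$\nu(A)\ge\tau_A+k'E/2-\Lambda E_{h-1}(t)\ge k'E/4.$$
The nominal flow along each of these edges is $E/(8s)$.
- A twig $B$ has mass $f_e$ and requests the share $1/|B|$. The nominal flow is $f_e/(2|B|)$.

In every case the nominal flow lies in $[E/(8s),f_e/2]$. By (14), the new value of $f_e$ lies in $[0,(1-1/(16s))E]$ and is smaller than the old one. This proves (13) for $t+1$.

After $O(sD\ln\Lambda)$ passes, every $f_e$ is at most $\phi$. In particular, every twig has mass at most $\phi$.

**Step 3: Trimming.** As long as all $|f_e|\le\phi$, equation (12) puts the mass of every tank in $[s-1,2\Lambda]$. Make one fine pass over the edges between tanks.

In a star, let $g_i\in[-\phi,\phi]$ be the signed amount that must move to $B_i$ to make the corresponding $f_e$ zero. Request

$$
x=\frac k\Lambda,\qquad y_i=\frac1\Lambda-2g_i .
$$

These port masses lie in $[1/(2\Lambda),1/2]$, so the shares lie in $[\delta_0,1.2/s]$. By (7), the nominal flow is exactly $g_i$, and the error is at most $2\Lambda\delta_1\le\phi$.

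After the pass, each tank $A$ together with its twigs holds a mass within $2\Lambda^2\delta_1$ of $\tau_A$.

**Step 4: Filling.** All tanks now work in parallel. Sort the twigs of a tank $A$ by size and by flatness, and split each of these at most $2s$ classes into stars.

Treat each star in batches. When $n$ of its twigs remain, the next batch takes $k=\lceil n/(s+1)\rceil$ of them. A star needs $O(s\ln\Delta)$ batches, so each tank has at most $\Pi\lceil\Delta/C\rceil$ batches.

We will check that a twig in the current batch or an earlier one never holds more than its size plus $\phi$. All other twigs still hold at most $\phi$. Since $n-k\ge s(k-1)$, it follows that during the batch

$$
2\Lambda\ge\nu(A)\ge s+(n-k)-\Lambda\phi-2\Lambda^2\delta_1\ge sk-1 .
$$

Hence $A$ may request any port mass in $[0.9k,1.1k]$.

Let the twigs of the batch have size $j$ and masses $z_i$. Make $\lceil2s\ln(s/\delta_1)\rceil$ coarse exchanges in which $A$ requests $x=k$ and each twig requests the share $1/j$. By (7), each exchange acts as

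$$
z_i-j\ \mapsto\ \Big(1-\frac1{2j}\Big)(z_i-j),
$$

up to an error of at most $2\Lambda\delta_0$. The accumulated error is at most $4s\Lambda\delta_0\le\phi/2$. Initially $-s\le z_i-j<0$. So $z_i\le j+\phi$ throughout, and at the end $|z_i-j|\le\phi$.

Finish the batch with one fine exchange.

- If the twigs are not flat, request $x=k$ and $y_i=1-2(j-z_i)$. The shares $y_i/z_i$ lie in $[0.9/j,1.2/j]$, and the nominal flow into twig $i$ is $j-z_i$.
- If the twigs are flat, their shares have been exact, and the term $x/(2k)$ in (7) has been the same for all of them. The differences $z_i-z_{i'}$ have therefore contracted by exactly $1-1/(2j)$ per exchange, and are now at most $\delta_1$ in absolute value. Request $x=k\,(z_1/j+2(j-z_1))$. Nominally, this takes $z_1$ to $j$ and every other $z_i$ to within $\delta_1$ of $j$.

In both cases every twig of the batch ends within $2\Lambda\delta_1\le\phi$ of its size, which completes the check. Each batch costs $\Pi\ln(1/\epsilon)$ rounds.

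**Step 5: Leveling.** Every block now has a mass within $4\Lambda^2\delta_1$ of its size. Level all blocks within $\delta_1$. Every UE then has a mass within $6\Lambda^2\delta_1\le\epsilon/2$ of $1$, as required.

Steps 1 and 2 use at most $\Pi(D+\ln(1/\epsilon))$ coarse passes and coarse levelings. Steps 3–5 use at most $\Pi\lceil\Delta/C\rceil\ln(1/\epsilon)$ rounds. The word therefore has length at most $\Pi\lceil\Delta/C\rceil(D+\ln(1/\epsilon))$, and its reversal is an $\epsilon$-averaging schedule. ∎
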